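# A Short Proof of the Validity of an Algorithm for the Minimum Norm Point Problem over the Intersection of a Polytope and an Affine Set

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we give a short proof that the algorithm of Fujishige, Liu and Zhang finds, in finitely many steps of exact arithmetic, the minimum-norm point in the intersection of the convex hull of a finite set and an affine set, or detects that the intersection is empty. The affine set may have any codimension, and nondegeneracy is not assumed. We read the cone tests in their subprocedure for degeneracy as sign conditions on coefficients. The original proof does the same, and an example shows that the subprocedure can cycle otherwise.

Our proof uses one orthogonal projection. It shows that a nondegenerate iteration is a special case of the subprocedure, so that a single termination argument covers the whole algorithm.

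## 1. Introduction

The minimum-norm point in the convex hull of finitely many points can be found by the finite algorithm of P. Wolfe [8]. S. Fujishige, H. Sato and P. Zhan [4] treated the intersection of a polytope with one hyperplane, and K. Sekitani, J. M. Shi, Y. Yamamoto and K. Yamasaki [6] treated several hyperplanes by a parametric search. S. Fujishige, X. Liu and X. Zhang [3] then gave an algorithm of Wolfe's type for the problem

$$
(\mathbf P)\qquad \text{Minimize } \|x\| \quad \text{subject to } x\in \mathrm C(P)\cap V, \tag{1.1}
$$

where $\mathrm C(P)$ is the convex hull of a nonempty finite set $P\subset\mathbf R^n$ and $V$ is a nonempty affine set.

The main result of [3] is that this algorithm solves Problem $(\mathbf P)$ in finitely many steps. It comes in two parts: Theorem 3.13 for runs without degeneracy, and Theorem 4.16 for the subprocedure that handles degeneracy. The parts are proved separately, through twelve and fifteen lemmas. We know of no other proof. Our numbering and comparisons refer to the 1995 version of [3]; we have not consulted the journal version.

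We prove both parts together, in exact arithmetic and with the cone tests read as sign conditions (see Section 4). The proof needs six short lemmas and rests on three observations.

1. The auxiliary points of the subprocedure are the images of $P$ under a *linear* projection. Whether the current solution can be improved on an affine hull then depends only on whether a linear function has a zero. This replaces the rank computation and the study of hyperplanes in [3].
2. A nondegenerate iteration is one pass of the subprocedure, so it needs no analysis of its own.
3. The two inner loops of the algorithm obey the same descent lemma.

The algorithm and the two norms that measure its progress are due to [3]. Our Lemmas 2.1, 2.2 and 3.3 have counterparts there (Theorem 2.2 and Lemmas 4.4, 4.5 and 4.9). What we add is their direct derivation and the removal of the case distinction. Lemmas 3.1 and 3.4 adapt Wolfe's arguments [8], whose conical versions appear in C. L. Lawson and R. J. Hanson [5] and D. R. Wilhelmsen [7]. S. Fujishige, T. Kitahara and L. A. Végh [2] give a general form of such arguments for least squares under box constraints. The use of least-norm subproblems against degeneracy is reviewed by A. Dax [1]. We assume none of these results.

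Section 2 introduces the projection. Section 3 states the algorithm and proves its validity. Section 4 compares our statement of the algorithm with the original wording.

## 2. Definitions and Preliminaries

### 2.1. Definitions

We write $(x,z)$ for the inner product and $\mathrm A(Q)$ for the affine hull of $Q$. For $x\ne\mathbf 0$ put $H(x)=\{z\mid (x,z)=\|x\|^2\}$. If a hyperplane $H$ misses the origin, $H_+$ is the open halfspace bounded by $H$ that contains the origin.

Every nonempty affine set $A$ has a unique minimum-norm point, namely its point orthogonal to all directions of $A$. Thus, for $y\in A$,

$$
y\text{ is the minimum-norm point of }A\iff (y,\cdot)\text{ is constant on }A. \tag{2.1}
$$

If $v$ is the minimum-norm point of $V$, then $\|x\|^2=\|v\|^2+\|x-v\|^2$ on $V$. After translating $P$ and $V$ by $-v$, we may therefore assume that $V$ is a linear subspace.

If $Q$ is affinely independent, the barycentric coordinates of $x\in\mathrm A(Q)$ are called its *weights*. A pair $(Q,x_0)$ with $Q\subseteq P$ is a *corral* if $Q$ is affinely independent, $x_0$ is the minimum-norm point of $\mathrm A(Q)\cap V$, and all weights of $x_0$ are positive. In particular, $x_0$ is feasible for $(\mathbf P)$.

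### 2.2. The Projection and Its Basic Properties

Fix a corral $(Q_0,x_0)$ with $x_0\neq\mathbf 0$. Put $W=\mathbf Rx_0+V^\perp$, and let $x'$ be the orthogonal projection of $x$ onto $W$. Since $x_0\in V$,

$$
W^\perp=\{x\in V\mid (x_0,x)=0\},\qquad x'=\frac{(x_0,x)}{\|x_0\|^2}\,x_0\quad(x\in V). \tag{2.2}
$$

For $Q_0\subseteq Q\subseteq P$ put $Q'=\{p'\mid p\in Q\}$. By linearity $\mathrm A(Q')$ is the image of $\mathrm A(Q)$, so it contains $x_0'=x_0$. Define

- $y(Q)$: the minimum-norm point of $\mathrm A(Q)\cap V$;
- $\hat y(Q)$: the minimum-norm point of $\mathrm A(Q')$.

**Lemma 2.1:** *We have $\hat y(Q)=\mathbf 0$ if and only if $y(Q)\ne x_0$.*

(Proof) By (2.2), $\mathbf 0\in\mathrm A(Q')$ if and only if $(x_0,\cdot)$ has a zero on the affine set $\mathrm A(Q)\cap V$. This function is nonzero at $x_0$, so it has a zero there if and only if it is not constant there. Now apply (2.1). □

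Call a hyperplane *admissible* if it has the form

$$
(x_0+a,\,x)=\|x_0\|^2\quad\text{with } a\in V^\perp. \tag{2.3}
$$

Equivalently, it passes through $x_0$, misses the origin, and has a normal vector in $W$. Such a hyperplane contains $x$ if and only if it contains $x'$.

**Lemma 2.2:**

(i) *Some admissible hyperplane contains $Q$ if and only if $\hat y(Q)\neq\mathbf 0$. In that case the one farthest from the origin, denoted by $\hat H(Q)$, is $H(\hat y(Q))$.*

(ii) *If $H$ is admissible and $P\cap H_+=\emptyset$, then $x_0$ is optimal for $(\mathbf P)$.*

(Proof) (i) Write $\hat y=\hat y(Q)$. An admissible hyperplane containing $Q$ contains $\mathrm A(Q')$, and hence $\hat y$. So $\hat y\ne\mathbf 0$, and the distance of the hyperplane from the origin is at most $\|\hat y\|$, with equality only for $H(\hat y)$. Conversely, if $\hat y\neq\mathbf 0$, then $H(\hat y)$ contains $\mathrm A(Q')\ni x_0$ by (2.1) and has the normal vector $\hat y\in W$. So it is admissible and contains $Q$.

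(ii) With $H$ as in (2.3), every feasible $x$ satisfies $\|x_0\|\|x\|\ge(x_0,x)=(x_0+a,x)\ge\|x_0\|^2$. □

We call $Q\supseteq Q_0$ *regular* if

$$
\sum_{p\in Q}c_pp'=\mathbf 0,\quad \sum_{p\in Q}c_p=0\quad\Longrightarrow\quad c_p=0\ \ (p\in Q-Q_0). \tag{2.4}
$$

The set $Q_0$ is regular, and deleting points of $Q-Q_0$ preserves regularity. A regular $Q$ is affinely independent: an affine dependence of $Q$ can be projected, so by (2.4) it involves only the affinely independent set $Q_0$.

Let $Q$ be regular, and write $u\in\mathrm A(Q')$ as $\sum_{p\in Q}w_pp'$ with $\sum_{p\in Q} w_p=1$. By (2.4) the coefficients $w_p=w_p(u)$ for $p\in Q-Q_0$ are unique. We call them the *outer weights* of $u$. They are affine functions of $u$. By linearity, the weight of $x\in\mathrm A(Q)$ at $p\in Q-Q_0$ equals $w_p(x')$. In particular, $w_p(x_0)=0$.

## 3. The Algorithm and Its Validity

### 3.1. The Algorithm

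The algorithm of [3] reads as follows in our notation. The notions of Section 2.2 refer to the corral $(Q_0,x_0)$ fixed in the latest execution of Step 1.

**The Algorithm**

**Input:** A nonempty finite set $P\subset \mathbf R^n$ and a linear subspace $V$.

**Output:** The optimal solution $x_0$ of $(\mathbf P)$, or the answer "infeasible".

**Step 0:** Apply Wolfe's algorithm to the orthogonal projection $P''$ of $P$ onto $V^\perp$. If the resulting point is not $\mathbf 0$, stop with "infeasible". Otherwise form $Q$ from one preimage in $P$ of each point of the final corral, and let $x_0$ be the combination of $Q$ with the same weights.

**Step 1:** If $x_0=\mathbf 0$, stop. Put $Q_0:=Q$. If more than one admissible hyperplane contains $Q$ (the *degenerate* case), go to Step D.1. Otherwise let $H$ be the only one. If $P\cap H_+=\emptyset$, stop. If not, insert any $q\in P\cap H_+$ into $Q$.

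**Step 2:** Let $y$ be the minimum-norm point of $\mathrm A(Q)\cap V$. If all its weights are positive, put $x_0:=y$ and go to Step 1.

**Step 3:** Move $x_0$ along the segment to $y$ as far as its weights stay nonnegative. Delete from $Q$ the points whose weight is now zero, and go to Step 2.

**Procedure Degenerate**

**Step D.1:** If $P\cap\hat H(Q)_+=\emptyset$, stop. Otherwise put $\hat x:=\hat y(Q)$ and then insert any $q\in P\cap \hat H(Q)_+$ into $Q$.

**Step D.2:** Put $\hat y:=\hat y(Q)$.

- If $\hat y$ has a negative outer weight, go to Step D.3.
- Otherwise, if $\hat y=\mathbf 0$, go to Step 2.
- Otherwise delete from $Q-Q_0$ the points at which $\hat y$ has outer weight zero, and go to Step D.1.

**Step D.3:** Move $\hat x$ along the segment to $\hat y$ as far as its outer weights stay nonnegative. Delete from $Q-Q_0$ the points whose outer weight is now zero, and go to Step D.2.

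(End)

At a corral we have $y(Q_0)=x_0$. Hence Lemmas 2.1 and 2.2 supply at least one admissible hyperplane in Step 1.

### 3.2. Validity of the Algorithm

We begin with the effect of an insertion.

**Lemma 3.1:** *Suppose that $Q$ is regular, $\hat x=\hat y(Q)\neq\mathbf 0$ and $q\in P\cap\hat H(Q)_+$. Then $Q_1=Q\cup\{q\}$ is regular, and $\hat y=\hat y(Q_1)$ satisfies $\|\hat y\|<\|\hat x\|$ and $w_q(\hat y)>0$.*

(Proof) Since $\hat H(Q)=H(\hat x)$, we have $(\hat x,p)=\|\hat x\|^2$ for $p\in Q$, while $\delta=\|\hat x\|^2-(\hat x,q)>0$. Also $(\hat x,p')=(\hat x,p)$ for every $p$, because $\hat x\in W$. Hence, for any real numbers $c_p$,

$$
\Big(\hat x,\sum_{p\in Q_1}c_pp'\Big)=\|\hat x\|^2\sum_{p\in Q_1}c_p-\delta c_q. \tag{3.1}
$$

If both sums vanish, then $c_q=0$, so $Q_1$ inherits regularity from $Q$. The function $(\hat x,\cdot)$ takes different values at $\hat x$ and $q'$, so $\|\hat y\|<\|\hat x\|$ by (2.1). Finally, applying (3.1) to an affine representation of $\hat y$ gives $\delta\, w_q(\hat y)=\|\hat x\|^2-(\hat x,\hat y)$, which is positive by the Cauchy–Schwarz inequality. □

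This already disposes of the nondegenerate case.

**Lemma 3.2:** *If only one admissible hyperplane contains $Q_0$, then Step 1 has the same effect as going to Step D.1 and making the same choice of $q$.*

(Proof) The hyperplane is $\hat H(Q_0)$, so the two stopping tests agree. If $q$ is inserted, no admissible hyperplane contains $Q_0\cup\{q\}$, and so $\hat y=\mathbf 0$ by Lemma 2.2(i). Its only outer weight is positive by Lemma 3.1. Thus Step D.2 passes at once to Step 2. □

Next we examine the passage from Step D.2 to Step 2.

**Lemma 3.3:** *Suppose that $Q$ is regular and that $\hat y(Q)=\mathbf 0$ has nonnegative outer weights. Then $y=y(Q)$ satisfies $\|y\|<\|x_0\|$ and has nonnegative weights on $Q-Q_0$.*

(Proof) Lemma 2.1 gives $\|y\|<\|x_0\|$. By (2.2), $y'=tx_0$ with $t<1$. Since $w_p$ is affine and $w_p(x_0)=0$, the weight of $y$ at $p\in Q-Q_0$ is

$$
w_p(y')=w_p\big(tx_0+(1-t)\mathbf 0\big)=(1-t)\,w_p(\mathbf 0), \tag{3.2}
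$$

which is nonnegative. □

The two inner loops can be treated together. In Steps 2–3 we call $x_0$ the *current point* and $y$ the *target*. In Steps D.2–D.3 we use these names for $\hat x$ and $\hat y$, and "weight" means outer weight.

**Lemma 3.4:** *Suppose that either loop is entered with a regular $Q$ and a current point $x$ having nonnegative weights. Suppose also that the first target has norm less than $\|x\|$ and has nonnegative weights wherever those of $x$ vanish. Then the loop ends after finitely many moves, and its last target has norm less than $\|x\|$.*

(Proof) The current point starts in the affine set over which the target minimizes the norm. It remains in that set, because only points of weight zero are deleted. So the norm of the target never exceeds that of the current point, and by convexity no move increases the latter.

If no move is made, the last target is the first. Otherwise the assumption on the weights gives the first move positive length, so that move lowers the norm strictly. A move is made only when the target has a nonpositive weight, so every move deletes a point. Hence there are finitely many moves. □

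We can now prove the main result.

**Theorem 3.5:** *For every nonempty finite $P\subset\mathbf R^n$, every linear subspace $V$ and every choice of the inserted points, the algorithm of Section 3.1, run in exact arithmetic, stops after finitely many steps. It answers "infeasible" if $\mathrm C(P)\cap V=\emptyset$, and otherwise returns the optimal solution of $(\mathbf P)$.*

(Proof) First consider a run that starts in Step 1 from an arbitrary corral. By Lemma 3.2 we may suppose that Step 1 always goes to Step D.1 when $x_0\ne\mathbf 0$. We claim that at every visit to Step D.1

$$
Q\text{ is regular, }\ \hat y(Q)\neq\mathbf 0,\ \text{ and all outer weights of }\hat y(Q)\text{ are positive,} \tag{3.3}
$$

and that the pair $(\|x_0\|,\|\hat y(Q)\|)$ decreases lexicographically from each visit to the next.

On arrival from Step 1 we have $Q=Q_0$, and (3.3) holds by Lemma 2.1. Suppose that (3.3) holds at a visit where $q$ is inserted. The outer weight of $\hat x$ is then zero at $q$ and positive elsewhere. By Lemmas 3.1 and 3.4, Steps D.2–D.3 end with a regular $Q$ and a target $\hat y$ that has nonnegative outer weights and norm less than the value of $\|\hat x\|$ set in Step D.1. There are two cases.

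- If $\hat y\ne\mathbf 0$, deleting the points of outer weight zero does not change $\hat y(Q)$. We return to Step D.1 with (3.3), the same $x_0$ and a smaller $\|\hat y(Q)\|$.
- If $\hat y=\mathbf 0$, we go to Step 2, where the weights of $x_0$ vanish exactly on $Q-Q_0$. By Lemmas 3.3 and 3.4 we return to Step 1 with a corral having a smaller $\|x_0\|$.

This proves the claim.

At a visit, $Q$ alone determines the pair. Indeed, $x_0$ is the minimum-norm point of $\mathrm A(Q)\cap V$ by (3.3) and Lemma 2.1, and $x_0$ determines the projection. Hence no subset of $P$ occurs at two visits, and the run stops. At that time $x_0$ is feasible, and it is optimal because $x_0=\mathbf 0$ or by Lemma 2.2(ii).

It remains to check Step 0. When the subspace is all of $\mathbf R^n$, Steps 1–3 are Wolfe's algorithm and any single point forms a corral. So, by what we have just proved, Step 0 finds the minimum-norm point of $\mathrm C(P'')$ in finitely many steps. This point is $\mathbf 0$ exactly when $\mathrm C(P)$ meets $V$. In that case $Q$ projects bijectively onto an affinely independent subset of $V^\perp$. Hence $Q$ is affinely independent and the projection onto $V^\perp$ is injective on $\mathrm A(Q)$, so that $\mathrm A(Q)\cap V=\{x_0\}$. The weights of $x_0$ are positive, and so $(Q,x_0)$ is a corral. □

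## 4. The Original Formulation of the Algorithm

This section is not used in the proof. It verifies that Theorem 3.5 applies to the algorithm of [3].

### 4.1. Differences of Wording

In [3], $p'$ is defined by requiring $p-p'$ to be parallel, and $p'-x_0$ orthogonal, to $H(x_0)\cap V$. The direction space of this set is $W^\perp$ and $x_0\in W$, so this is our $p'$. The set $\mathrm A(Q'\cup\{x_0\})$ used there is our $\mathrm A(Q')$.

Step 1 of [3] inserts a point of $P\cap H_+$ farthest from $H$, which is one of the choices we allow. Steps 2 and 3 are phrased there through faces of the simplex $\mathrm C(Q)$, which are described by vanishing weights. Step D.4 of [3] runs Steps 2–3 and then treats the new corral as Step 1 does, so it is our jump to Step 2.

In [3], $\hat x$ is carried over from Step D.2, with the same value as ours, and is initially $x_0$. For that initial value $H(\hat x)$ need not equal $\hat H(Q)$, although [3] identifies them. We test with $\hat H(Q)$. The initial value then plays no role, since by Lemma 3.1 the first Step D.2 never leads to Step D.3.

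### 4.2. The Cone Tests

Steps D.2 and D.3 of [3] are phrased through the cone generated by the vectors $p'$ $(p\in Q-Q_0)$ and the point $\hat y_2=\sum_{p\in Q-Q_0}w_p(\hat y)p'$. If these vectors are linearly independent, membership in the cone and in its faces is equivalent to our sign conditions.

If they are dependent, (2.4) shows that $\mathbf 0$ is an affine combination of them. Then $\hat y=\hat y_2=\mathbf 0$, and a literal membership test succeeds whatever the signs are. If some outer weight is negative, (3.2) shows that Step 3 makes a move of length zero and restores $(Q_0,x_0)$. Thus the literal test makes no progress whenever it differs from the sign test. The proof of Lemma 4.15 in [3] relies on the signs.

This situation does occur. Let $V$ be the first coordinate axis of $\mathbf R^2$, and let $P$ consist of

$$
p_0=(3,0),\qquad p_1=(2,2),\qquad p_2=(1,1). \tag{4.1}
$$

The initial corral $(\{p_0\},p_0)$ is degenerate, and $W=\mathbf R^2$. Inserting $p_1$ gives $\hat y=(12/5,6/5)$. Inserting $p_2$ next gives $\hat y=\hat y_2=2p_2-p_1=\mathbf 0$. The literal test restores the initial corral, and the same choices can be repeated forever. The sign test deletes $p_1$, and the next Step D.1 stops with the optimal solution $p_0$.
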